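# The SEQBIN Constraint without Monotonicity: Periodic Cost Sets and Linear-Time Propagation for Bounded Mixing Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsirelos, Narodytska and Walsh showed that the cost sets of SEQBIN have constant-size descriptions when the hard constraint is monotone and costs are 0 or 1. We extend their theorem to arbitrary hard constraints and integer costs in $[0,W]$, with bounds that depend on the *mixing length* $r$ of the instance. Monotone constraints have $r\le2$. We prove that every cost set is periodic, with period at most $(r+1)W$, except within $O(r^2W^2)$ of its two ends. The first bound is best possible, and the second is best possible up to a constant factor. Bounded mixing length is also necessary if a statement of this form is to hold for all position-dependent 0/1 costs. For bounded $r$ and $W$, we enforce domain consistency in $O(nd^2)$ time. For CARDPATH of any fixed arity $k\ge2$, we enforce it in $O(nd^k)$ time.

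## 1 Introduction

Many rostering and scheduling models impose one rule along a sequence of variables while counting the violations of another. The SEQBIN meta-constraint [1] captures this pattern. Dynamic programming propagates it completely, but stores up to $n$ possible counts for each value of each of the $n$ variables. Katsirelos, Narodytska and Walsh [2] removed this extra factor of $n$ for monotone hard constraints, by determining the shape of the sets of counts. Their theorem does not cover a hard constraint as simple as $\neq$, weighted violations, or rules on three or more variables. We identify the property on which such a theorem depends, prove tight bounds in terms of it, and derive a propagator.

## 2 Background

The domain $D(X_i)$ of each variable $X_1,\dots,X_n$ is a subset of a common set of $d$ values. A constraint is *domain consistent* (DC) if each value in each domain extends to a solution. It is *monotone* if, for some total order on values, raising a value in an allowed tuple gives an allowed tuple. Intervals $[a,b]$ consist of integers, and $S+T=\{x+y\mid x\in S,\ y\in T\}$.

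For a finite multiset $A$ of integers, $\Sigma(A)$ is its set of subset sums, including 0. We write $\nu_h(A)$ for the number of members of $A$ not divisible by $h$. We say that $A$ *covers* $q$ if $\Sigma(A)$ meets every residue class modulo $q$.

Running times are for a word RAM. Looking up a tuple or its cost takes constant time.

## 3 The SEQBIN constraint

We allow weights, and we allow the constraints to vary along the sequence.

**Definition 1.** Let $B_i$ be binary constraints and let $c_i$ be binary cost functions with values in $[0,W]$, where $W\ge1$. SEQBIN holds iff $(X_i,X_{i+1})\in B_i$ for all $i<n$ and $N=1+\sum_{i<n}c_i(X_i,X_{i+1})$.

In the original constraint, $W=1$, all $B_i$ equal one constraint $B$, and $c_i$ indicates a violation of one constraint $C$.

### 3.1 The graph of an instance and its mixing length

We use the graph of [2]. Layer $V_i$ holds the values of $X_i$, and each tuple of $B_i$ is an edge from $V_i$ to $V_{i+1}$ with the cost given by $c_i$. A source $s$ has edges of cost 1 to $V_1$, and $V_n$ has edges of cost 0 to a sink $t$. The cost of an $s$–$t$ path is then the value of $N$. We delete all vertices on no $s$–$t$ path, and fail if nothing remains.

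In general, a *layered graph* has layers $V_0=\{s\},V_1,\dots,V_\ell=\{t\}$. Edges go from one layer to the next and have costs in $[0,W]$, and every vertex lies on an $s$–$t$ path. If $u$ reaches $v$, then $S(u,v)$ is the set of costs of $u$–$v$ paths. The forward, backward and total costs of $v$ are
$$c_f(v)=S(v,t),\qquad c_b(v)=S(s,v),\qquad c(v)=c_b(v)+c_f(v).$$
We call the sets $S(u,v)$ and $c(v)$ *cost sets*. A vertex $v$ has a support iff $c(v)$ meets $D(N)$.

**Definition 2.** For $r\geq1$, a layered graph is *$r$-mixing* if each vertex of $V_i$ reaches each vertex of $V_{i+r}$ whenever $i+r\le\ell$. The least such $r$ is its *mixing length*.

Every layered graph is $\ell$-mixing, and an $r$-mixing graph is $(r+1)$-mixing.

*Example 1.* If $B$ is monotone, the graph is 2-mixing. Given $u\in V_{i-1}$ and $v\in V_{i+1}$, take the greater of a successor of $u$ and a predecessor of $v$. It is adjacent to both. □

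*Example 2.* Call $X_i$ *loose* if each value of a neighbouring variable conflicts with fewer than half of $D(X_i)$. Any vertices of $V_{i-1}$ and $V_{i+1}$ then have a common neighbour in $V_i$. So if every $k$ consecutive variables include a loose one, the graph is $(k+1)$-mixing. For the non-monotone constraint $\ne$, every variable with at least three values is loose. □

### 3.2 Earlier work

Petit, Beldiceanu and Lorca [1] represented each cost set by its two bounds. Katsirelos et al. [2] showed that this can lose pruning. Their main theorem concerns monotone $B$ and $W=1$, and allows position-dependent constraints. It shows that each cost set is either a *zipper* (a progression of difference 2), or an interval extended at each end by a zipper of span at most 4. This gives DC in $O(nd^2)$ time. We know of no later extension of that theorem.

For other hard constraints, the dynamic program in [2] takes $O(n^2d^2)$ time. The complete CARDPATH propagator of Bessiere et al. [3] likewise carries a counter with up to $n$ values along the sequence. For automata with a counter, Beldiceanu et al. [4] enforce DC on at-most and at-least constraints, and show that exact counting is NP-hard in general.

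Our theorem also has relatives in additive number theory. Nathanson [5] proved that a high multiple $A+\dots+A$ of a finite set is a progression apart from bounded ends. Lev [6] found long intervals in sums of different sets. In both cases the summands are chosen independently, whereas the edges of a path constrain each other. We borrow the idea of an *almost divisor* from work on dense subset sum [7,8]. The switches defined below are combinatorial counterparts of the hexagons that Dolgopyat and Sarig [9] use in local limit theorems for Markov chains.

### 3.3 Cost structure

**Definition 3.** A finite non-empty set $S$ of integers is *$(g,F)$-periodic* if it contains every $y\in[\min S+F,\ \max S-F]$ that is congruent modulo $g$ to an element of $S$. We call $g\geq 1$ the *period* and $F$ the *fringe*.

Such a set is determined by its two bounds and $O(F+g)$ further bits. The two kinds of set in [2] are $(2,0)$-periodic and $(1,4)$-periodic.

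**Theorem 1.** *Consider an $r$-mixing layered graph with costs in $[0,W]$, and let $L=rW$.*

1. **Periodicity.** *Each cost set is $(g,452L^2)$-periodic for some $g\le(r+1)W$.*
2. **Closeness.** *The forward cost sets of two vertices in the same layer have minima that differ by at most $L$, and maxima that differ by at most $L$. The same holds for backward cost sets.*

The bounds depend on neither $n$ nor $d$. We have not optimized the constant 452, and in the case treated in [2] the constants given there are better.

We give an overview of the proof. Section 3.4 moves from a cheap path to an expensive one in steps of cost $O(L)$. To fill the gaps between the steps, we reserve $O(L)$ places where a path can be changed independently, so that the changes add up to a progression of difference $g$. Reserving a place loses $O(L)$ at either end of the range, which accounts for the quadratic fringe.

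The main difficulty is that the reserved places must leave every attainable residue modulo $g$ attainable. Section 3.5 collects facts about subset sums. Section 3.6 chooses $g$ and the places, and Section 3.7 completes the proof. Section 3.8 shows that the bounds are tight and that mixing is necessary.

### 3.4 Local changes to a path

It suffices to prove periodicity for $S=S(s,t)$. Indeed, the union of all $u$–$v$ paths is an $r$-mixing layered graph, since a path between two of its vertices extends to a $u$–$v$ path. The union of all $s$–$t$ paths through $v$ is also $r$-mixing: the same argument applies to two vertices on one side of $v$, and vertices on opposite sides are joined through $v$.

Append a path of zero-cost edges to the sink so that $\ell=mr$ with $m\ge2$. This preserves $S$ and $r$-mixing. Put $U_j=V_{jr}$ and $K=2L$.

*Block* $j$ is the part of the graph from $U_{j-1}$ to $U_j$, and a *segment* is a path across one block. Each vertex of $U_{j-1}$ is joined to each vertex of $U_j$ by a segment. All segments have costs in $[0,L]$.

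A *piece* at *position* $j\in[1,m-1]$ is a path from $U_{j-1}$ to $U_{j+1}$. A *switch* at $j$ is a pair of pieces at $j$ with the same end vertices and different costs. Its *amount* is the difference of these costs, which lies in $[1,K]$. A position is *live* if it has a switch. We write $Z(q)$ for the set of positions that have a switch whose amount is not divisible by $q$.

Positions are *separated* if their pairwise distances are at least 3. Pieces at separated positions share no layer. A *family* is a set of switches at distinct, separated positions. At most two switches of a family lie within distance 2 of any given position.

**Lemma 1.** *Let $P$ and $Q$ be $s$–$t$ paths.*

1. *There are $s$–$t$ paths $H_1=P,\dots,H_m=Q$, each containing all segments common to $P$ and $Q$, whose consecutive costs differ by at most $K$.*
2. *If $P$ and $Q$ have the same piece at each position of $Z(q)$, their costs are congruent modulo $q$.*
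3. *If there are $\lambda$ live positions, the costs of $P$ and $Q$ differ by at most $\lambda K$.*

*Proof.* Choose a segment $b_j$ from the vertex of $Q$ in $U_{j-1}$ to the vertex of $P$ in $U_j$. Take $b_1$ from $P$ and $b_m$ from $Q$, and take the common segment whenever $P$ and $Q$ agree on block $j$. Let $H_j$ follow $Q$ before block $j$, then $b_j$, then $P$.

The paths $H_j$ and $H_{j+1}$ differ only in their pieces at $j$. So their costs are equal, or differ by the amount of a switch at $j$. They coincide if $P$ and $Q$ have the same piece at $j$. All three claims follow. □

### 3.5 Subset sums

The first lemma is standard.

**Lemma 2.** *Let $A$ be a finite multiset of integers and let $q\ge1$.*

1. *For some divisor $h$ of $q$, the set $\Sigma(A)\bmod q$ is invariant under adding $h$, and $\nu_h(A)\le h-1$. In particular, $A$ covers $q$ if $\nu_h(A)\ge h$ for all divisors $h>1$ of $q$.*
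2. *If $A$ covers $q$, then so does some sub-multiset with at most $q-1$ members.*

*Proof.* The translations preserving $\Sigma(A)\bmod q$ form a subgroup, generated by a divisor $h$ of $q$. No non-zero translation then preserves $\Sigma(A)\bmod h$. Build this last set from $\{0\}$ by inserting the members of $A$ one at a time. If inserting $x$ does not enlarge the current set, then that set and all later ones are invariant under adding $x$, so $h\mid x$. There are at most $h-1$ enlargements, which proves (1).

For (2), build $\Sigma(A)\bmod q$ in the same way and keep only the members that enlarge it. □

For $a\ge1$, an *$a$-quotient* of $A$ is obtained by deleting any $2(a-1)$ or fewer members, discarding the remaining non-multiples of $a$, and dividing what is left by $a$.

**Lemma 3.** *Suppose $h\ge2$, $\nu_a(A)\le2(a-1)$ and $\nu_{ah}(A)>2(ah-1)$. Then each $a$-quotient $Y$ of $A$ has $\nu_h(Y)\ge h$.*

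*Proof.* At most $4(a-1)$ members are removed. Hence $\nu_h(Y)\ge 2ah-1-4(a-1)=2a(h-2)+3\ge h$. □

**Lemma 4.** *Let $Y$ be a multiset of at least $7K$ integers in $[1,K]$ that covers every $q\le\max Y$. Then $\Sigma(Y)+\Sigma(Y)$ contains $K+1$ consecutive integers.*

*Proof. A small part of $Y$ covers every $q\le K$.* Let $Y_1$ consist of the $2K$ smallest members, and let $x=\max Y_1$. Call $h\in[1,K]$ *dominant* if $\nu_h(Y_1)\le h-1$. The number 1 is dominant.

Let $h,h'$ be dominant, with least common multiple $h''$. Then $\nu_{h''}(Y_1)\le h+h'-2<2K$. So $h''$ divides a member of $Y_1$, and $h''\le x$. Either $h''\in\{h,h'\}$ or $h''\ge2\max(h,h')$, and in both cases $h''$ is dominant. Thus the largest dominant number $h^*$ is a multiple of all the others, and $h^*\le x$.

By Lemma 2(2), adding at most $h^*-1$ members of $Y$ to $Y_1$ gives a multiset $Y_0$ that covers $h^*$. It has at most $3K$ members, and its sum $\sigma_0$ is at most $2Kx+xK=3Kx$.

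Let $q\le K$. By Lemma 2(1), $\Sigma(Y_1)\bmod q$ is invariant under adding some dominant divisor $h$ of $q$. Hence so is $\Sigma(Y_0)\bmod q$. As $h\mid h^*$, the multiset $Y_0$ covers $h$, and therefore it covers $q$.

*The other members add no holes.* A *hole* of a multiset with sum $\sigma$ is an integer in $[0,\sigma]$ that is not a subset sum. The multiset $Y_0$ has at most $\sigma_0$ holes. Insert the other members of $Y$ one at a time. When we insert $b$, the current multiset covers $b$. Adding $b$ to the largest subset sum in each class modulo $b$ gives $b$ new subset sums. The total also grows by $b$, so the number of holes does not grow.

*The interval.* At least $4K$ members were inserted, each at least $x$. So the sum $\sigma$ of $Y$ satisfies $\sigma\ge\sigma_0+4Kx\ge2\sigma_0+K$. Let $y\in[2\sigma_0,\sigma]$. Of the $y+1$ integers $z\in[0,y]$, at most $2\sigma_0$ are such that $z$ or $y-z$ is a hole of $Y$. Hence $y\in\Sigma(Y)+\Sigma(Y)$. □

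### 3.6 Choosing the period

Given $g$, call a position *free* if its distance from every position of $Z(g)$ is at least 3. A switch or family is free if its positions are.

**Lemma 5.** *There is $g\in[1,K]$ with the following properties.*

1. *At most $22g$ positions are not free.*
2. *For each integer $k$ with $2\le k\le K/g$, there is a free family of $2k-1$ switches whose amounts are not divisible by $kg$.*

*Proof.* Start with $g_0=1$. Suppose that (2) fails for $g_j$ and some $k_j$. Put $g_{j+1}=k_jg_j\le K$. Among the positions of $Z(g_{j+1})$ that are free for $g_j$, choose a maximal separated set $T_j$. The failure of (2) gives $|T_j|\le2k_j-2$. By maximality, each position of $Z(g_{j+1})$ is within distance 2 of $Z(g_j)\cup T_j$.

The process stops at some $g=g_\tau$ that satisfies (2). Since $Z(1)=\emptyset$, each position that is not free for $g$ lies within distance $2(\tau-j)+2$ of $T_j$ for some $j<\tau$. If $\tau=0$, there are no such positions. Otherwise $g=\prod_j k_j$ and each $k_j\ge2$, so $k_j\le g/2^{\tau-1}$. The number of such positions is then at most
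$$\sum_{j<\tau}2k_j\bigl(4(\tau-j)+5\bigr)\le 4g\cdot\frac{2\tau^2+7\tau}{2^\tau}\le22g,$$
as the fraction takes its largest value, $11/2$, at $\tau=2$. □

Fix this $g$. The amount of a free switch is divisible by $g$. We call the quotient its *size*.

**Lemma 6.** *For each integer $q$ with $1\le q\le K/g$, there is a free family of at most $q-1$ switches whose sizes cover $q$.*

*Proof.* By induction on $q$. For $q=1$ take the empty family. For $q\ge2$, take the family of Lemma 5(2) with $k=q$, and let $A$ be its multiset of sizes. Let $a$ be the largest divisor of $q$ with $\nu_a(A)\le2(a-1)$. It exists because 1 qualifies, and $a<q$ because $\nu_q(A)=2q-1$.

By induction, some free family $\mathcal R$ of at most $a-1$ switches has sizes that cover $a$. From the first family, delete the switches within distance 2 of $\mathcal R$. There are at most $2(a-1)$ of them. Let $Y$ be the resulting $a$-quotient of $A$.

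For each divisor $h>1$ of $q/a$, the maximality of $a$ and Lemma 3 give $\nu_h(Y)\ge h$. By Lemma 2, at most $q/a-1$ members of $Y$ suffice to cover $q/a$. The sizes of the corresponding switches produce all multiples of $a$ modulo $q$. Adding these switches to $\mathcal R$ gives a free family whose sizes cover $q$. It has at most $(a-1)+(q/a-1)\le q-1$ switches. □

**Lemma 7.** *Suppose that at least $91K$ positions are live. Then there is a free family of at most $23K$ switches whose sizes have $K+1$ consecutive integers among their subset sums.*

*Proof.* By Lemma 5(1), at least $69K$ live positions are free. Taking every third one gives a free family of $23K$ switches. Pair up switches of equal size. At most $K$ stay unpaired, so we can select $11K$ disjoint pairs. Let $A$ contain one size for each pair.

Let $a\le K/g$ be the largest integer with $\nu_a(A)\le2(a-1)$, and let $\mathcal R$ be the family of Lemma 6 for $a$. Delete the pairs that have a switch within distance 2 of $\mathcal R$. There are at most $2(a-1)$ of them. The resulting $a$-quotient $Y$ has at least $11K-4(a-1)\ge7K$ members.

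If $2\le h\le\max Y$, then $ah\le K/g$, so the maximality of $a$ and Lemma 3 give $\nu_h(Y)\ge h$. By Lemma 2, $Y$ covers every $q\le\max Y$. By Lemma 4, $\Sigma(Y)+\Sigma(Y)$ contains an interval $[z,z+K]$. Each member of $Y$ stands for two switches, so the sizes of these switches have the subset sums $az,a(z+1),\dots,a(z+K)$.

Together with $\mathcal R$, these switches form a free family of at most $23K$ switches. Let $y\in[az+(a-1)K,\ az+aK]$. The sizes in $\mathcal R$ have a subset sum $e\equiv y\pmod a$, and $0\le e\le(a-1)K$. Then $y-e$ is a multiple of $a$ in $[az,a(z+K)]$. So $y$ is a subset sum of the sizes in the whole family. □

### 3.7 Proof of Theorem 1

*Periodicity.* Put $F=113K^2=452L^2$. If fewer than $91K$ positions are live, Lemma 1(3) gives $\max S-\min S<2F$, and $S$ is vacuously $(1,F)$-periodic.

Otherwise, take $g$ from Lemma 5 and the family $\mathcal A$ from Lemma 7. The amounts in $\mathcal A$ have subset sums $z,z+g,\dots,z+Kg$, for some multiple $z$ of $g$ with $0\le z\le23K^2$. Let $P$ be an $s$–$t$ path, and let $y\in[\min S+F,\max S-F]$ be congruent to $\mathrm{cost}(P)$ modulo $g$. We construct a path of cost $y$.

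At each position of $Z(g)$, prescribe the piece of $P$. At each switch of $\mathcal A$, prescribe its cheaper piece. These prescriptions are consistent: those on $Z(g)$ come from one path, and each of the others shares no layer with any other prescribed piece. They involve at most $22K+23K=45K$ positions.

Install the prescribed pieces in a cheapest path, and reconnect it by choosing new segments in the adjacent unprescribed blocks. At most four blocks change per position, so the cost changes by at most $4L\cdot45K=90K^2$. Call the result $P^-$. Obtain $P^+$ in the same way from a most expensive path. Then
$$\mathrm{cost}(P^-)\le\min S+90K^2\le y-z\le\max S-90K^2\le\mathrm{cost}(P^+).$$

Apply Lemma 1(1) to $P^-$ and $P^+$. It gives a path $H$ that contains all prescribed pieces and satisfies $0\le y-z-\mathrm{cost}(H)\le K$. By Lemma 1(2), $\mathrm{cost}(H)\equiv\mathrm{cost}(P)\equiv y\pmod g$. Hence $y-\mathrm{cost}(H)$ is one of $z,z+g,\dots,z+Kg$, and so it is the total amount of some switches of $\mathcal A$. Replacing their cheaper pieces by their more expensive ones turns $H$ into a path of cost $y$.

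*The bound on $g$.* In this case a free switch exists. Let $R_0$ and $R_r$ be its two pieces, each of $2r$ edges. For $0<j<r$, let $R_j$ consist of the first $j$ edges of $R_r$, a connecting path of $r$ edges, and the last $r-j$ edges of $R_0$.

All the $R_j$ have the same ends and lie at a position outside $Z(g)$, so their costs are congruent modulo $g$. Consecutive ones differ in at most $r+1$ edges, and some consecutive two have different costs. Hence $g\le(r+1)W$.

*Closeness.* Let $u,u'\in V_i$. If fewer than $r$ edges remain before $t$, both forward cost sets lie in $[0,L]$. Otherwise, replace the first $r$ edges of any $u$–$t$ path by a path from $u'$. This changes the cost by at most $L$, and the roles of $u$ and $u'$ can be exchanged. For backward costs, reverse the graph. □

### 3.8 Tightness and necessity

**Theorem 2.** *Fix $r,W\ge1$ and put $\Lambda=(r+1)W$. Suppose that, in every $r$-mixing SEQBIN instance with costs in $[0,W]$, the set $S(s,t)$ is $(g,F_0)$-periodic for some $g\le g_0$. Then $g_0\ge\Lambda$ and $F_0\ge(\Lambda-1)(\Lambda-2)$.*

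*Proof.* Take $n\equiv1\pmod{r+1}$. Let $D(X_i)=\{*\}$ if $i\equiv1\pmod{r+1}$, and $D(X_i)=\{0,1\}$ otherwise. Let $B$ allow $(0,0)$, $(1,1)$ and all pairs containing $*$. Any $r+1$ consecutive layers include a singleton, so the graph is $r$-mixing.

Consecutive stars are joined by exactly two paths, of $r+1$ edges each. We give one of them cost 0. The other can be given any cost in $[0,\Lambda]$. Below we ignore the shift by 1 that comes from the source edge.

With $k$ stretches of cost $\Lambda$, the cost set is $\{0,\Lambda,\dots,k\Lambda\}$. For large $k$ this forces $\Lambda\mid g$.

With $k$ stretches of cost $\Lambda$ and $k$ of cost $\Lambda-1$, the cost set is $\{i\Lambda+j(\Lambda-1)\mid 0\le i,j\le k\}$. For large $k$ it contains $g_0$ consecutive integers, and so it meets every class modulo $g$. For $\Lambda\geq3$ it misses the Frobenius number $(\Lambda-1)(\Lambda-2)-1$, which must therefore be less than $F_0$. For $\Lambda=2$ the bound on $F_0$ is trivial. □

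**Theorem 3.** *Let $G$ be a layered graph and let $F\ge1$ be an integer. Suppose that for every assignment of costs 0 and 1 to its edges, $S(s,t)$ is $(g,F)$-periodic for some $g\le F$. Then $G$ is $6F$-mixing.*

*Proof.* Suppose that $u\in V_i$ does not reach $v\in V_{i+6F}$. Let $R$ be the set of vertices reachable from $u$, including $u$. No edge leaves $R$.

For $j\in[1,6F]$, give an edge from $V_{i+j-1}$ to $V_{i+j}$ cost 0 if it starts in $R$, cost 1 if neither end is in $R$, and cost $\beta_j$ if it enters $R$. Choose $\beta_j\in\{0,1\}$ so that $j-1+\beta_j$ is even for $j\le3F$ and odd for $j>3F$. All other edges get cost 0.

A path through $u$ costs 0. A path that is still outside $R$ in layer $i+6F$, such as a path through $v$, costs $6F$. Every other path enters $R$ in some layer $i+j$ and costs $j-1+\beta_j$.

Thus $S(s,t)$ has minimum 0, maximum $6F$, and no even element in $[3F+1,5F]$. But this interval contains a multiple of $2g$. That multiple is congruent to 0 modulo $g$, so periodicity puts it in $S(s,t)$, a contradiction. □

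The proof puts non-zero costs only on edges between variables, since $u\ne s$ and $v\ne t$. Theorems 1 and 3 therefore give an exact characterization.

**Corollary 1.** *Consider any class of sequences of domains and hard constraints. Its cost sets have uniformly bounded period and fringe, over all position-dependent 0/1 costs, if and only if the class has bounded mixing length.*

## 4 Domain consistency algorithm

Our propagator keeps the four phases of [1,2]. It is correct on every instance, and does not need to be told the mixing length.

**Phase 1** Remove the vertices on no $s$–$t$ path, and estimate the mixing length.

**Phase 2** Compute short descriptions of the sets $c(v)$.

**Phase 3** Intersect $D(N)$ with $c(s)$.

**Phase 4** Remove the vertices $v$ for which $c(v)$ misses $D(N)$.

### 4.1 Linear time for bounded mixing length and costs

We take $D(N)$ to be a bit vector over $[0,\ell W]$, since no other values are attainable.

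**Theorem 4.** *Let $G=(V,E)$ be a layered graph with mixing length $r$ and costs in $[0,W]$, and let $L=rW$. The supported vertices and the supported values of $N$ can be found in $O\bigl(L^2(|E|+|V|\log 2L)\bigr)$ time. In particular, DC on SEQBIN takes $O(nd^2)$ time when $r$ and $W$ are bounded.*

*Proof. Phase 1.* Two reachability scans remove the useless vertices. We then run the following test for $\rho=1,2,4,\dots$ until it succeeds. For each multiple $i\le\ell$ of $\rho$, choose a vertex $z_i\in V_i$. Check that $z_i$ is reached from all of $V_{\max(i-\rho,0)}$ and reaches all of $V_{\min(i+\rho,\ell)}$.

One test takes $O(|E|)$ time, and it succeeds if $\rho\ge r$. If it succeeds, then $G$ is $3\rho$-mixing. Indeed, $[j+\rho,j+2\rho]$ contains a multiple $i$ of $\rho$, and any vertices of $V_j$ and $V_{j+3\rho}$ are joined through $z_i$. So in $O(|E|\log2r)$ time we find $\hat r<6r$ such that $G$ is $\hat r$-mixing.

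From now on let $K=2\hat rW$, $F=113K^2$ and $\Delta=F+2K=O(L^2)$.

*Phase 2: the ends.* The *head* of a set $S$ is $S\cap[\min S,\min S+\Delta]$. Its *tail* is defined symmetrically. We store each as an offset and a bit vector.

Suppose a $v$–$t$ path costs at most $\min c_f(v)+\Delta$, and its second vertex is $w$. Then the rest of the path costs at most $\min c_f(w)+\Delta$. So we get the head of $c_f(v)$ by shifting the heads of its successors by the edge costs, taking their union, and truncating. This takes $O(\Delta)$ time per edge. Tails and backward costs are handled in the same way.

The head of $c(v)$ is the head of the sum of the heads of $c_b(v)$ and $c_f(v)$. One fast convolution computes it in $O(\Delta\log\Delta)$ time, and another computes the tail.

*Phase 2: the middle.* Let $S=c(v)$. If $\max S-\min S\le2\Delta$, the head and tail contain all of $S$. Otherwise, let $w_0w_1\cdots$ be the indicator word of $S$ on $[\min S+F,\max S-F]$. By Theorem 1 it has a period $g\le K$. The head gives its first $2K$ letters, and in $O(K^2)$ time we find the least period $p\le g$ of this prefix.

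Then $p$ is a period of the whole word. For $i'=i\bmod g$ we have $i'+p<2K$, and so
$$w_{i+p}=w_{i'+p}=w_{i'}=w_i.$$
Thus $S$ is the union of its head, its tail, and at most $p$ known progressions of difference $p$.

*Phase 3.* We expand the description of $c(s)$ and intersect it with $D(N)$, in $O(\Delta+\ell W)$ time.

*Phase 4.* For each $p\le K$ and $y\le\ell W$, tabulate how many of $y,y-p,y-2p,\dots$ lie in $D(N)$. This extends the odd and even counts of [2], and takes $O(K\ell W)=O(L^2|V|)$ time. One subtraction now decides whether a progression of difference $p$ meets $D(N)$. Heads and tails are tested directly, so each vertex takes $O(\Delta)$ time.

Adding the four phases gives the bound. For SEQBIN, $|V|=O(nd)$ and $|E|=O(nd^2)$. □

### 4.2 Higher arity and other special cases

CARDPATH$(N,X,C)$, for $C$ of arity $k$, states that exactly $N$ windows of $k$ consecutive variables satisfy $C$.

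**Corollary 2.** *For every fixed $k\ge2$ and arbitrary $C$ of arity $k$, DC on CARDPATH can be enforced in $O(nd^k)$ time. This remains true if every window must also satisfy a given monotone constraint of arity $k$.*

*Proof.* As in the intersection encoding of [3], take the assignments to $k-1$ consecutive variables as vertices, and the assignments to $k$ consecutive variables as edges. An edge costs 1 if it satisfies $C$ and 0 otherwise. Source and sink edges cost 0. Vertices $k-1$ layers apart concern disjoint variables, so the graph is $(k-1)$-mixing.

With the additional constraint, we keep only the edges that satisfy it and remove useless vertices. Take vertices $u$ and $v$ that are $2k-2$ layers apart, on $s$–$t$ paths $P$ and $Q$. Follow $P$ up to $u$ and follow $Q$ from $v$. Give each of the $k-1$ variables in between the greater of its values in $P$ and $Q$. No window meets both outer parts, so each window dominates the corresponding window of $P$ or of $Q$. Hence the graph is $(2k-2)$-mixing.

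In both cases we apply Theorem 4, and keep the values that occur in supported vertices. □

This matches the bound that [3] gives for SLIDE, where nothing is counted.

The dependence on $d$ can be reduced when the constraints are the same at all positions. Let $M_e$ be the Boolean $d\times d$ matrix of allowed pairs of cost $e$. We use a theorem of Larsen and Williams [10]. For a Boolean $d\times d$ matrix and a sequence of $2^{\omega(\sqrt{\log d})}$ vectors, it computes the products online in $d^2/2^{\Omega(\sqrt{\log d})}$ amortized time. Their algorithm is randomized, needs no preprocessing, and succeeds with high probability.

**Corollary 3.** *Consider SEQBIN with the same hard constraint and cost function at all positions, and with bounded $r$ and $W$.*

1. *If each row of each $M_e$ is given as a union of $O(1)$ intervals, then DC takes $O(nd)$ time.*
2. *If $d\le n\le d^{O(1)}$, then a randomized algorithm enforces DC with high probability in $nd^2/2^{\Omega(\sqrt{\log d})}$ time.*

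*Proof.* Edges are used only in the reachability scans and in computing forward and backward heads and tails. One step of a scan takes $W+1$ products of a vector with the matrices $M_e$ or their transposes.

By closeness, the forward heads in one layer all lie in an interval of $O(1)$ integers. For each integer $x$ in it and each $e$, multiply $M_e$ by the indicator vector of the vertices whose head contains $x$. The product marks the vertices of the preceding layer that receive the cost $x+e$. This determines their heads. Tails and backward costs are similar.

In total we use $O(n)$ online products and $O(nd)$ further time. For (1), a product takes $O(d)$ time, using prefix sums for $M_e$ and difference arrays for its transpose. For (2), apply [10] to each of the $O(1)$ matrices. □

## 5 Conclusions

We have shown that cost sets of SEQBIN with mixing length $r$ and costs in $[0,W]$ have period at most $(r+1)W$ outside a fringe of width $O(r^2W^2)$. The period bound is exact and the fringe bound has the right order. For position-dependent 0/1 costs, bounded mixing length is exactly the condition under which period and fringe are bounded. This gives propagation in time linear in $n$ for SEQBIN with bounded $r$ and $W$, and for CARDPATH of fixed arity.

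The characterization does not rule out fast propagation for particular cost functions on graphs that mix slowly, as INCREASINGNVALUE shows [1,2]. Our constants are large, and we have not implemented the propagator.
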